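# The Sampling Ratios of the Optimal Ranking and Selection Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the exact solution of the Bellman equation for Bayesian ranking and selection spends a large budget. The alternatives are independent normal with a common known variance and distinct means, and the loss is the opportunity cost. When the differences between the means are small relative to the noise, the allocation path of every optimal policy converges to a deterministic limit. The first half of the budget goes to the best alternative. The second half goes to the others according to an explicit index. Their final shares are inversely proportional to their optimality gaps if and only if a simple inequality holds. We also show that the restriction on the differences cannot be removed.

**Index Terms:** simulation, ranking and selection, Bellman equation, optimal policy, sampling ratios.

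## I. Introduction

Ranking and selection (R&S) is the problem of finding, with $T$ noisy replications, the alternative with the largest mean among $k$ candidates. Sampling procedures are commonly compared through their limiting sampling ratios. The benchmarks are the optimal computing budget allocation (OCBA) of Chen et al. (2000) and the large deviations ratios of Glynn and Juneja (2004). Both solve static problems in which the means are known.

Limiting ratios are known for many sequential procedures. Ryzhov (2016) derived them for expected improvement and for the knowledge gradient (KG) of Gupta and Miescke (1996) and Frazier et al. (2008). Chen and Ryzhov (2019) gave a procedure that attains the large deviations ratios. In the top-two procedures of Russo (2020), the share of the best alternative is a tuning parameter, with $1/2$ as a robust choice. Wu and Zhou (2018) and Li and Wan (2026) showed that attaining a static benchmark need not give its error rate.

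Peng, Chong, Chen, and Fu (2018) formulated R&S as a stochastic control problem. They argued that, under expected opportunity cost (EOC), the optimal policy samples every alternative infinitely often as $T$ grows. They then approximated the optimal policy and assessed the approximation by the large deviations ratios. This leaves open what the ratios of the optimal policy itself are. The closest work we know is Komiyama (2022), who showed that on a particular three-alternative instance the optimal policy abandons the best alternative with a probability that decays only polynomially. For Bernoulli sampling, Komiyama et al. (2021) showed that the optimal EOC has order $1/T$ and is governed by near ties. Neither result describes the allocation on a typical sample path.

We give such a description for $k\ge3$ normal alternatives with common variance $\sigma^2$ under EOC. Let $\mu_1>\dots>\mu_k$ be the true means and $\Delta_j=\mu_1-\mu_j$. There is $\delta_k>0$, depending only on $k$, such that if $\Delta_k\le\delta_k\sigma$, then every optimal policy follows one schedule up to $o(T)$ replications (Theorem 2). It first gives $T/2$ replications to alternative 1. It then samples the alternative $j\ge2$ that minimizes
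$$\Delta_j^2\,N_j\,(N_j+R),$$
where $N_j$ is its number of replications and $R$ is the remaining budget. The final ratios equal
$$r_1=\frac12,\qquad r_j=\frac{1/\Delta_j}{2\sum_{i\ge2}1/\Delta_i}\quad(j\ge2)\tag{1}$$
if and only if $\sum_{j\ge2}(1-\Delta_2/\Delta_j)\le2$, which always holds for $k\le4$ (Theorem 1). The first half of the schedule is valid for all gaps, but the second half can fail for large gaps (Theorem 3).

The difficulty is that, on a typical path, the competing action values eventually differ by exponentially small amounts. An expansion of the optimal EOC in powers of $T$ therefore cannot identify the actions. Instead we bound the value of information by solvable two-alternative problems, and then analyze a limiting control problem for the remaining constant factor.

Section II states the model. Section III bounds the value function, and Section IV analyzes the optimal policy. Section V proves the three theorems. Examples and conclusions follow.

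## II. Problem Formulation

Replications of alternative $i$ are i.i.d. $N(\mu_i,\sigma^2)$ and independent across alternatives. We rescale so that $\sigma=1$. The priors $\mu_i\sim N(m_i^0,1/n_i^0)$ are independent and do not depend on $T$.

After $t$ steps, alternative $i$ has $N_i(t)$ replications and posterior $N(m_i,1/n_i)$. We call $n_i=n_i^0+N_i(t)$ its *count*. The state is $x=(m,n)$, and $R=T-t$. Under the predictive law $P$, taking $r$ more replications of $i$ changes $m_i$ by a centered normal variable with variance
$$u_i(r)=\frac1{n_i}-\frac1{n_i+r}.$$
Let $x^a$ be the state after one replication of $a$. The Bellman equation for EOC is
$$V_0(x)=\max_i m_i,\qquad Q_R(x,a)=E\,V_{R-1}(x^a),\qquad V_R(x)=\max_aQ_R(x,a).\tag{2}$$
An *optimal policy* chooses a maximizer in (2) at every step, with ties broken in any way. We write $G_R=V_R-\max_im_i$ for the value of information.

We study optimal policies under the law $P_\mu$ of the data at fixed means $\mu_1>\dots>\mu_k$, with $k\ge3$. The policy does not know this labeling. "With high probability" (w.h.p.) means with $P_\mu$-probability tending to one as $T\to\infty$.

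Put $\ell=\log T$ and $\zeta=2\sqrt{\log\ell}$. By the law of the iterated logarithm, the event
$$\mathcal G=\{|m_i-\mu_i|\le\zeta/\sqrt{n_i}\ \text{ for all } i \text{ and all } t\le T\}$$
holds w.h.p. under any policy.

Throughout, $T$ is large and all states satisfy $n_i^0\le n_i\le3T$. Positive constants $c,C$ may depend on $k$, the prior, $\mu$, and a fixed $\varepsilon>0$, but not on $T$. The symbol $\asymp$ means equality up to such constants.

## III. Bounds on the Value Function

### A. Pairwise Values

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Define $\psi(d,S)=E(\sqrt SZ-d)^+$, so that $\partial_S\psi=\phi(d/\sqrt S)/(2\sqrt S)$. For $d\ge0$ and $W=d^2/(2S)$, the normal tail expansion gives
$$\psi\asymp\frac{\sqrt S\,e^{-W}}{1+W},\qquad \partial_S\log\psi\asymp\frac{1+W}S,\qquad \psi\sim\frac{\sqrt S\,e^{-W}}{2W\sqrt{2\pi}}\ \text{ as }W\to\infty.\tag{3}$$
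If $W\ge1$, $\lambda=d/S$, and $0<S'\le S$, then for every real $\xi$,
$$\psi(d-\xi,S')\le C\,\psi(d,S)\sqrt{S/S'}\;e^{\lambda\xi-\lambda^2(S-S')/2}.\tag{4}$$
To see this, bound the $N(0,S')$ density at $z$ by $(2\pi S')^{-1/2}e^{-\lambda z+\lambda^2S'/2}$, integrate, and use (3).

With two alternatives a deterministic allocation is optimal (Frazier et al., 2008). Accordingly, define
$$U_{ij}(n,R)=\min_{r=0,\dots,R}\Big(\frac1{n_i+r}+\frac1{n_j+R-r}\Big),\qquad S_{ij}=\frac1{n_i}+\frac1{n_j}-U_{ij},$$
$$g_{ij}(x,R)=\psi(m_i-m_j,S_{ij}),\qquad W_{ij}=\frac{(m_i-m_j)^2}{2S_{ij}}.$$
Let $e_a$ be the $a$th unit vector and $\omega^a_{ij}=U_{ij}(n+e_a,R-1)-U_{ij}(n,R)\ge0$. Adding variances gives
$$E\,g_{ij}(x^a,R-1)=\psi(m_i-m_j,\;S_{ij}-\omega_{ij}^a).\tag{5}$$
Thus $g_{ij}$ is a supermartingale under every policy. It is a martingale under some policy, because $\omega^i_{ij}=0$ or $\omega^j_{ij}=0$.

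For $R\ge\varepsilon T$, the definitions give $S_{ij}\asymp1/\min(n_i,n_j)$ and
$$\begin{aligned}&\omega^i_{ij}=0&&\text{if } n_i+1\le n_j+R,\\ &cT^{-2}\le\omega^a_{ij}\le5R^{-2}&&\text{if } a\notin\{i,j\},\text{ or if } a=i\text{ and } n_i\ge n_j+R+\varepsilon T.\end{aligned}\tag{6}$$
When $i=1$ we write $g_j,S_j,W_j$, and we set $\lambda_j=(m_1-m_j)/S_j$.

**Lemma 1.** *For every $i$,*
$$\max_{j\ne i}g_{ij}\le V_R-m_i\le\sum_{j\ne i}g_{ij}.\tag{7}$$
*Suppose further that $m_1>m_j$ and $W_j\ge1$ for all $j\ge2$. Take a fixed batch of fewer than $R$ replications that lowers each variance $1/n_i$ by $u_i$, and use primes for quantities after the batch. Then*
$$V_R-m_1\ge\sum_{j\ge2}E g_j'-C\!\!\sum_{2\le i<j}\!\!\sqrt{g_ig_j}\Big(\frac{S_iS_j}{S_i'S_j'}\Big)^{1/4}e^{-[(\lambda_i-\lambda_j)^2u_1+\lambda_i^2u_i+\lambda_j^2u_j]/8}.\tag{8}$$

*Proof.* At the final step $g_{ij}=(m_j-m_i)^+$, so (7) follows from the martingale properties above. For (8), apply (7) after the batch and use $\max_jg'_j\ge\sum_jg'_j-\sum_{i<j}(g'_ig'_j)^{1/2}$. Bound each factor in the last sum by (4), use $S_j-S_j'\ge u_1+u_j$, and evaluate the normal moment generating function. ∎

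### B. Marginal Value of a Replication

The next lemma compares the value of one more replication with the most that a given alternative can contribute. Komiyama (2022) used a comparison of this kind in his instance. We need one that holds at every state.

**Lemma 2.** *If $j$ is optimal at $(x,R)$ with $2\le R\le T$, then $g_{ij}\ge e^{-C\ell^2}G_R$ for all $i\ne j$.*

*Proof.* The final reward is at most $\max_{a\ne j}m_a+(m_j-m_i)^+$. A policy that starts with $j$ has at most $R-1$ replications for the other alternatives, whose means are independent of the replications of $j$. Hence $V_R\le V_{R-1}+g_{ij}$, that is, $g_{ij}\ge G_R-G_{R-1}$. It therefore suffices to prove $G_{R+1}-G_R\ge e^{-C\ell^2}G_R$ for $1\le R\le T$.

Let $h(u)=E\max_i(m_i+\sqrt{u_i}Z_i)-\max_im_i$, with independent standard normal $Z_i$. By convexity, $h$ is nondecreasing and $h(su)\ge\sqrt s\,h(u)$ for $s\ge1$. Also $u_i(2r)\ge(1+c/r)u_i(r)$. For $r=\lfloor R/2k\rfloor\ge1$, this gives
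$$G_r\le h(u(r))\le(1-c/T)\,h(u(2r))\le(1-c/T)G_R.$$
Let $x_s$ be the path of an optimal policy with budget $R$. Then
$$E\,G_{R-r}(x_r)\ge V_R(x)-V_r(x)\ge(c/T)G_R(x).$$
After $O(\ell)$ repetitions of this step, fewer than $2k$ replications remain. Each of them gains at most $G_1$ in conditional expectation, so
$$\sum_{(R-2k)^+\le s<R}E\,G_1(x_s)\ge e^{-C\ell^2}G_R(x).$$

Next, $E\,G_1(x^a)\ge cG_1(x)$ for every state and every $a$. Indeed, put $b=h(u_a(1)e_a)$. Sampling $a$ twice gives $b+E\,G_1(x^a)\ge(1+c)b$. Sampling $a$ and then the maximizer for $G_1(x)$ gives $b+E\,G_1(x^a)\ge G_1(x)$. Together these give the assertion.

Hence $E\,G_1(x_R)\ge e^{-C\ell^2}G_R(x)$. Appending one replication to the optimal policy shows that $G_{R+1}-G_R\ge E\,G_1(x_R)$. ∎

We use Lemma 2 in the following form. Suppose $R\ge\varepsilon T$, $j$ is optimal, and $m_i\ge m_j$. Let $b$ have the largest posterior mean, and suppose $d=m_b-\min_am_a\le T$. Then (3) and (7) give
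$$W_{ij}\le\min_{a\ne b}W_{ba}+C\ell^2,\qquad (m_i-m_j)^2\min(n_i,n_j)\le C\big(d^2\min_an_a+\ell^2\big).\tag{9}$$

**Lemma 3.** *Let $R\ge\varepsilon T$, $B=\sum_an_a(m_a-m_j)^2$ for some $j$, and $1\le K\le\sqrt T/(1+B)$. Then*
$$V_R(x)-V_{R-K}(x)\le\frac{CK(1+B)}T\,E[Y\mid x],$$
*where $Y=\sum_ad_ae^{-cTd_a^2}$ and $d_a=\max_i\mu_i-\mu_a$.*

*Proof.* Translate so that $m_j=0$. Let $\mathrm{OC}_R=E\max_i\mu_i-V_R$ be the optimal EOC. Allocating equally and selecting the largest new sample mean shows that $\mathrm{OC}_R\le E[Y\mid x]$.

Put $s^2=(R-K-k)/R$. Interpolate the partial sums of alternative $a$ by independent Brownian bridges, obtaining a Brownian motion $\mathcal B_a$ with drift $\mu_a$. The increments of $\mathcal B_a(s^2\,\cdot)/s$ at integer times are i.i.d. $N(s\mu_a,1)$. Run the optimal policy for $(x,R)$ on these increments. This uses at most $s^2R+k=R-K$ real replications.

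The density of $s\mu$ is at most $s^{-k}e^{(1-s)B/2}$ times the density of $\mu$. Therefore $\mathrm{OC}_{R-K}\le s^{-k-1}e^{(1-s)B/2}\,\mathrm{OC}_R$, and the claim follows. ∎

## IV. Analysis of the Optimal Policy

### A. Long Runs

We first exclude long runs on one alternative while the others are barely sampled.

**Lemma 4.** *Fix $\varepsilon>0$ and $A\ge1$, and put $\Lambda=\ell^A$. There is $A'\ge A$ such that the following holds with $L=\lceil\ell^{A'}\rceil$. Suppose $R\ge\varepsilon T$, $L^2\le n_j\le2T-R$, and $n_a\le\Lambda$, $|m_a-m_j|\le\Lambda$ for all $a\ne j$. Suppose also that either*

*(a) $n_j\ge R+\varepsilon T$, or*

*(b) $R\ge T/3$ and $m_i+\zeta/\sqrt{n_i}\ge m_j$ for some $i\ne j$.*

*Then the predictive probability $p$ that an optimal policy $\pi$ gives its next $L$ replications to $j$ is at most $1/2$.*

*Proof.* We show that $pL\le\Lambda^C$ whenever $A'\ge21A$, with $C$ independent of $A'$.

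*Step 1: setup.* Translate so that $m_j=0$, and put $\eta=\Lambda^{-3}$ and $K=\lceil\Lambda^{10}\rceil$. The density of $\theta=(\mu_a)_{a\ne j}$ is
$$f(\theta)=\exp\Big(-\sum_{a\ne j}n_a(\theta_a-m_a)^2/2\Big)$$
times a factor between $c$ and $\Lambda^k$. In the cube $\mathcal C=\{\max_a|\theta_a|\le\Lambda^2\}$, moving $\theta$ by $O(\eta)$ changes $f$ by a bounded factor.

Call a quantity *negligible* if it is $O(e^{-c\Lambda^4})$. Since $f(0)\ge e^{-k\Lambda^3}$, such a quantity is $o(T^{-3}f(0))$. By normal tail bounds, the following hold outside an event of negligible probability:

- $\theta\in\mathcal C$;
- all later posterior means lie in $[-\Lambda^2,\Lambda^2]$;
- $|m_a-\mu_a|\le\eta$ whenever $n_a\ge K$, and in particular $|\mu_j|\le\eta$.

By the Cauchy–Schwarz inequality, such exceptional events contribute negligibly to expected rewards. We omit negligible terms below.

Let $D\subset\mathcal C$ be the set where the two largest coordinates are equal and nonnegative. Let $D'\subset\mathcal C$ be the set where the largest coordinate is $0$. These describe ties for the best mean without $j$ and with $j$, respectively. Put $f_D=\max_Df$ and $f_*=\max_{D\cup D'}f$. Both are at least $f(0)$.

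The variable $Y$ is negligible unless the two largest means are within $\eta$. In that case $\theta$ is within $O(\eta)$ of $D\cup D'$. Also $\int_{\mathcal C}Y\,d\theta\le\Lambda^C/T$ for each $\mu_j$. Hence
$$EY\le\Lambda^Cf_*/T.\tag{10}$$

*Step 2: the loss from a run.* Let $z$ be the state after a *preview* of the next $K$ replications of every $a\ne j$. Let $J$ be the expected reward of $\pi$ given the preview. Given the preview, $\pi$ is a policy from $z$ using at most $R$ replications, which we pad to exactly $R$. So $J\le V_R(z)$. The run depends only on replications of $j$, so it still has conditional probability $p$.

Suppose that at $z$ a pair $\{a,b\}$ has $|m_a-m_b|\le K^{-1/2}$, and all other means are at most $m_a-\eta$. Suppose also that $j\notin\{a,b\}$ or that (a) holds. Then
$$J\le V_R(z)-cpL/T^2.\tag{11}$$
To prove this, bound the final reward by $m_a+\sum_{a'\ne a}(m_{a'}-m_a)^+$. For $a'\ne b$, the value $g_{aa'}(z,R)$ is negligible. During the run, $S_{ab}\asymp1/K$. Also $|m_a-m_b|\le2K^{-1/2}$ outside a negligible event, because $n_j\ge K^2$. By (5) and (6), each step of the run lowers the supermartingale $g_{ab}$ by at least $c/T^2$ in conditional mean. Finally, $m_a+g_{ab}(z,R)\le V_R(z)$, which gives (11).

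We also need the probability of such previews. For $a\ne j$, the mean $m_a(z)$ is normal with mean $m_a$ and precision $n_a+n_a^2/K$. So if $\theta'$ is within $O(\eta)$ of a point $\theta^*\in\mathcal C$,
$$P\big(|m_a(z)-\theta'_a|\le K^{-1/2}/2\ \text{ for all } a\ne j\big)\ge\Lambda^{-C}f(\theta^*).\tag{12}$$

*Step 3: case (a).* Paying for the preview and then acting optimally cannot improve on $\pi$. With Lemma 3 and (10), this gives
$$E[V_R(z)-J]\le E[V_R(z)-V_{R-(k-1)K}(z)]\le\Lambda^Cf_*/T^2.$$
Take $\theta^*$ attaining $f_*$. If it lies in $D$, raise a tied top pair by $2\eta$. Otherwise keep one zero coordinate and lower the others by $2\eta$. By (11) and (12), the left side is at least $\Lambda^{-C}pLf_*/T^2$. Thus $pL\le\Lambda^C$.

*Step 4: case (b).* Here $f_D$ may be much smaller than $f_*$, so we buy the full preview only on part of the sample space. Consider the following competitor to $\pi$. It takes $K$ replications of $i$, and we let $\mathcal U=\{m_i(z)\ge4\eta\}$. On $\mathcal U$, it completes the preview and acts optimally.

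Off $\mathcal U$, it imitates $\pi$ from $x$, supplying the stored replications when $\pi$ asks for $i$. If the store is exhausted, the two budgets agree, and it imitates $\pi$ to the end. While the store is nonempty, it stops imitating in two cases:

1. $\pi$ has given $\lceil\Lambda^{21}\rceil$ replications to some $b\notin\{i,j\}$;
2. $\pi$ has only $\lceil T/20\rceil$ replications left.

After stopping, it acts optimally using everything it has observed.

The second kind of stop has negligible probability. Before it, nearly all replications go to $j$, so $n_j\ge T/5$ once at most $T/10$ remain. Case (a), with parameters $1/20$ and $22A$, then applies with some run length $L_0$. Each of about $T/(20L_0)$ successive blocks contains a replication of another alternative with conditional probability at least $1/2$. The chance that at most $C\Lambda^{21}$ blocks do so is at most $e^{-cT/L_0}$.

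At a stop of the first kind, $n_i\le\Lambda+K$. So (9), applied at the last replication of $b$, gives $m_b\ge m_j-\eta$, and hence $\mu_b\ge-4\eta$. Let $z'$ be the competitor's state at the stop and $R'$ the remaining budget of $\pi$. Given the competitor's information, $\pi$ earns at most $V_{R'}(z')$, and the competitor earns at least $V_{R'-K}(z')$. Optimality of $\pi$ and Lemma 3 now give
$$E[V_R(z)-J;\,\mathcal U]\le\frac{\Lambda^C}T\,E\Big[Y;\ \mathcal U\cup\Big\{\max_{b\ne i,j}\mu_b\ge-4\eta\Big\}\Big].\tag{13}$$

By (b), replacing $\theta_i$ with $\theta_i^+$ lowers $f$ by a factor of at most $e^{\zeta^2/2}=\ell^2$. Consider an outcome in the event on the right of (13) whose two largest means are within $\eta$. If neither is $\mu_j$, then $\theta$ is within $O(\eta)$ of $D$. If one is $\mu_j$, then all means are at most $2\eta$. This excludes $\mathcal U$, so $\theta_b\in[-4\eta,2\eta]$ for some $b\ne i,j$. After the replacement, $\theta$ is again within $O(\eta)$ of $D$. In both cases $f(\theta)\le C\ell^2f_D$, so the right side of (13) is at most $\Lambda^Cf_D/T^2$.

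For the left side, take a maximizer of $f$ on $D$ and replace $\theta_i$ with $\theta_i^+$. The point stays in $D$. Raise a tied top pair by $7\eta$, and raise $\theta_i$ by $5\eta$ if $i$ is not in that pair. The resulting event in (12) lies in $\mathcal U$, and (11) holds on it. So the left side of (13) is at least $\Lambda^{-C}pLf_D/T^2$. Again $pL\le\Lambda^C$. ∎

**Remark.** At a state consistent with $\mathcal G$, the laws of the next $L$ replications of $j$ under $P$ and $P_\mu$ are within total variation distance $C\zeta\sqrt{L/n_j}=o(1)$. So the run has $P_\mu$-probability at most $2/3$. Suppose this bound holds throughout a period that ends after at most $B$ replications of other alternatives, or when $\mathcal G$ fails. Dividing the period into blocks of length $L$ shows that its expected length is at most $3(B+1)L$. We call this the *block argument*.

**Lemma 5.** *For every $A\ge1$ there is $A''$ such that w.h.p. $n_1$ exceeds $\ell^A$ within $\ell^{A''}$ steps.*

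*Proof.* Work on $\mathcal G$, where the posterior means are $O(\zeta)$, and consider times $t\le T/2$ with $n_1\le\ell^A$. It suffices to bound every count at these times by a power of $\ell$. We do so for $j=k,k-1,\dots,2$ in turn.

Let $\Lambda\ge\ell^{A+3}$ be a power of $\ell$ bounding $n_{j+1},\dots,n_k$, and take $L$ from Lemma 4. If $j$ is sampled with $n_j\ge L^2$, then (9) forces $n_i\le\ell^{A+3}$ for every $i<j$. Such replications therefore occur only during the period in which $n_j\ge L^2$ and all other counts are at most $\Lambda$. In that period Lemma 4(b) applies with $i=1$. By the block argument, its expected length is at most $C\Lambda L$. So w.h.p. $n_j\le L^2+\ell\Lambda L$. ∎

### B. The First Half of the Budget

**Lemma 6.** *On $\mathcal G$, suppose $R\ge\varepsilon T$, an alternative $j\ge2$ is sampled, and $\min(n_1,n_j)\ge\ell^3$. Then all counts are at least $c\min(n_1,n_j)$, $m=\mu+o(1)$, and $W_j\le(1+o(1))\min_{i\ge2}W_i$.*

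*Proof.* The second inequality in (9) gives $\min_an_a\ge c\ell^3/\zeta^2$. So $m=\mu+o(1)$, and alternative 1 has the largest posterior mean. Now use the first inequality and $W_i\asymp\min(n_1,n_i)$. ∎

Write $M=\max_{j\ge2}n_j$.

**Proposition 1.** *For each $\varepsilon\in(0,1/10)$ there is a power $P_2$ of $\ell$ such that w.h.p.:*

*(i) $M\le\max(P_2,\varepsilon n_1+2)$ for all $t\le(1/2-\varepsilon)T$;*

*(ii) $\min_in_i\ge cM$ whenever $R\ge\varepsilon T$ and $M>P_2+1$.*

*Proof.* By Lemma 5, w.h.p. some power $P_0\ge\ell^3$ of $\ell$ bounds all counts while $n_1\le\ell^3$. Likewise, a power $P_1$ bounds all counts at the first time $t_0$ with $n_1\ge\ell P_0$. Work on these events and on $\mathcal G$.

We claim that alternative 2 is never sampled with $n_2\ge\varepsilon n_1$ during $[t_0,(1/2-\varepsilon)T]$. Let $t$ be the first violation, so that $n_2\le\varepsilon T$ up to time $t$. By Lemma 6, at time $t$ all counts are at least $cn_1$, and every $j\ge2$ has $W_j\asymp n_1$ and $W_j\ge(1-o(1))W_2$.

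Let $s<t$ be the last time at which some $i\ge3$ was sampled. Its count then exceeded $P_0$, so $n_1>\ell^3$ at that time. Lemma 6 gives
$$S_2/S_i\le(1+o(1))\Delta_2^2/\Delta_i^2<1$$
at time $s$. That step changes $S_i$ by $o(S_i)$ and does not increase $S_2$. Afterwards only alternatives 1 and 2 are sampled. By (6), sampling 1 lowers $S_2$ and $S_i$ equally. Sampling 2 lowers $S_2$ by at least $(\varepsilon T+1)^{-2}$ and lowers $S_i$ by at most $20T^{-2}$. So the displayed bound persists, and $W_i\le(1+o(1))W_2$ at time $t$.

By (3) and (5)–(7), and since $W_2\gg\ell$,
$$Q_R(x,2)-m_1\le\sum_jg_j-cg_i/T^2\le\sum_jg_j-e^{-(1+o(1))W_2}.$$

Now apply (8) to a batch of $\lfloor\varepsilon T/2\rfloor$ replications of alternative 1. Then $Eg_j'=g_j$ by (6), and $u_1\ge c/n_1$. Fix a small $c_0>0$ and a pair of inferior alternatives $a\ne b$. Either one of $W_a,W_b$ exceeds $(1+c_0)W_2$, or $|\lambda_a-\lambda_b|\ge cW_2$. The latter holds because $\lambda_a=2W_a/(m_1-m_a)$ and the gaps are distinct. Either way, the pair's error term in (8) is at most $e^{-(1+c)W_2}$. Hence $V_R>Q_R(x,2)$, a contradiction. This proves the claim.

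If $i\ge3$ is sampled in this period with $n_i\ge\ell^3$, Lemma 6 gives $S_2<S_i$. Since $S_j$ is a nonincreasing function of $n_j$, this forces $n_i<n_2$. Part (i) follows with any power $P_2\ge P_1+1$.

For (ii), consider the last replication of an alternative with count $M$. By (i), $n_1\ge M$ at that time if it was before $(1/2-\varepsilon)T$, and $n_1\ge cT$ otherwise. Apply Lemma 6. ∎

### C. The Second Half of the Budget

When all counts have order $T$, the Bellman equation has a stationary limit. Fix $y\in(0,\infty)^k$ and $\tau>0$ with $y_1>y_j+\tau$ for all $j\ge2$. Put
$$\beta_j=\frac{\Delta_j(y_j+\tau)}\tau,\qquad\alpha_j=\frac{\beta_jy_j}{y_1},\qquad\kappa_j=\frac{\beta_j^2y_j^2}{2(y_j+\tau)^2}.$$
Define random vectors $X^a=(X^a_j)_{j\ge2}$ by
$$X_j^1=e^{\alpha_jZ-\kappa_j},\qquad X_j^j=e^{\beta_jZ-\beta_j^2/2},\qquad X_j^a=e^{-\kappa_j}\quad(a\ne1,j).$$
For a function $F$ on $\mathbb R_+^{k-1}$, let $\mathcal Q_aF(w)=E\,F(w\circ X^a)$, where $\circ$ is the coordinatewise product.

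**Lemma 7.** *There is a convex, nondecreasing, positively homogeneous $F$ with $F=\max_a\mathcal Q_aF$ and $\max_jw_j\le F(w)\le\sum_jw_j$ that has the following property. If $n/T\to y$, $R/T\to\tau$, $m\to\mu$, and $g_j/\max_ig_i\to w_j$, then*
$$\frac{Q_R(x,a)-m_1}{\max_ig_i}\to\mathcal Q_aF(w)\quad\text{for every }a.$$

*Proof.* Let $F_L^-$ and $F_L^+$ result from applying $\max_a\mathcal Q_a$ a total of $L$ times to $\max_jw_j$ and to $\sum_jw_j$, respectively. Every $X_j^a$ has mean at most one, with equality only for $a=j$. So $F^+_L$ decreases in $L$, and $E(X^a_iX^a_j)^{1/2}\le\vartheta<1$ for all $a$ and $i\ne j$. Consequently
$$0\le F_L^+-F_L^-\le\vartheta^L\sum_{i<j}\sqrt{w_iw_j}.$$
The common limit $F$ has the listed structural properties.

Fix a sequence of $L$ actions and their standardized innovations, reversing the sign for alternative 1. Since $S_j=1/n_j-1/(n_j+R)$ here, the last formula in (3) shows that the ratio of the final to the initial $g_j$ tends to the corresponding product of factors $X^a_j$. By (4), the convergence holds in $L^1$. There are finitely many action sequences, so it is uniform over policies.

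Applying (7) after $L$ steps places every limit point of the normalized action value between $\mathcal Q_aF^-_{L-1}(w)$ and $\mathcal Q_aF^+_{L-1}(w)$. Let $L\to\infty$. ∎

The next lemma is the source of the share $1/2$. Once the best alternative has more than half of the budget, a random choice among the others dominates one more replication of it.

**Lemma 8.** *There is $\delta_k>0$, depending only on $k$, with the following property. Suppose $\Delta_k\le\delta_k$ and $y_1>\sum_{j\ge2}y_j+\tau$. If $w\ne0$ is supported on the minimizers of $\Delta_j^2y_j(y_j+\tau)$, then $\mathcal Q_1F(w)<F(w)$.*

*Proof.* Constants in this proof depend only on $k$, and $\delta=\delta_k$ is taken sufficiently small. Put
$$N=\sum_{j\ge2}y_j+\tau,\qquad s_j=y_j/N,\qquad\rho=\tau/N,\qquad\hat X_j=e^{s_j\beta_jZ-\kappa_j}.$$
We have $\alpha_j=(N/y_1)s_j\beta_j$ with $N/y_1<1$. Condition $\hat X$ on a standard normal variable having correlation $N/y_1$ with $Z$. Jensen's inequality then gives $EF(w\circ\hat X)>\mathcal Q_1F(w)$. It remains to show that $EF(w\circ\hat X)\le F(w)$.

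*Step 1: reduction to a coupling.* Write $\xi\preceq\xi'$ if $E(\xi-b)^+\le E(\xi'-b)^+$ for all real $b$. For integrable variables, this holds if and only if there is a coupling with $E[\xi'\mid\xi]\ge\xi$ (Strassen, 1965).

Given $Z=z$, make a *main draw* of $j\ge2$ with probability $s_j$, or an *extra draw* of $j$ with a probability $p_j(z)\le\rho/k$ specified below. Otherwise draw nothing. Let $X$ be the all-ones vector if nothing is drawn. Conditional on either kind of draw of $j$, let $X$ have the law of $X^j$, coupled with $Z$ as we choose. Since $\mathcal Q_jF\le F$, we have $EF(w\circ X)\le F(w)$. By Jensen's inequality, it suffices to arrange that
$$E[X_j\mid Z]\ge\hat X_j\quad\text{whenever }w_j>0.\tag{14}$$
If $w_j=0$, set $p_j=0$ and use any coupling.

Fix $j$ with $w_j>0$ and drop its subscript. Put $q=s+\rho$, $v=s(1-s)$, and $L_b=e^{bz-b^2/2}$. Then $\beta=\Delta q/\rho$ and $\kappa=\beta^2s^2/(2q^2)$. Any other inferior alternative $i$ has $s_i\le1-q$ and $s_i+\rho\le1-s$. Since $j$ is a minimizer,
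$$\Delta^2sq\le\delta^2(1-q)(1-s).\tag{15}$$
In particular $\Delta s\le\delta(1-s)$, and so $\Delta\le2\delta(1-s)$.

*Step 2: the case $\rho\le v/10$.* Set $p_j=0$. Except on the main draw of $j$, we have $X_j\ge e^{-\kappa}$. So (14) can be arranged if
$$e^{-\kappa}(e^{s\beta Z}-1+s)/s\preceq X^j_j.$$
Both sides are increasing in $Z$. Hence it suffices that
$$h(z)=se^{\beta z-d}+1-s-e^{s\beta z},\qquad d=\beta^2/2-\kappa,$$
satisfies $E[h(Z);Z>z]\ge0$ for all $z$.

We have $0\le d\le\beta^2\rho/q=\beta\Delta$. Thus $d_0=d/(1-s)$ is at most $\min(\beta,\beta^2)/10$. The function $se^b+1-s-e^{sb}$ is at least $v(b^+)^2/2$. Taking $b=\beta z-d_0$ yields
$$h(z)\ge ve^{sd_0}\Big[\tfrac12\big((\beta z-d_0)^+\big)^2-d_0\Big].$$
The bracket is nondecreasing in $z$. Its mean is positive because $E((Z-0.1)^+)^2>0.4$. So all its upper tail integrals are nonnegative.

*Step 3: the case $\rho>v/10$.* Now $\beta=\Delta(1+s/\rho)\le21\delta$. On the main draw take $X_j=L_\beta$. Without extra draws, the difference between the two sides of (14) would be
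$$sL_\beta+(1-q)e^{-\kappa}+\rho-\nu L_{s\beta}=D_0(z)+\big[q+(1-q)e^{-\kappa}-\nu\big],$$
where $\nu=e^{-\kappa(1-q^2)}$ and
$$D_0=\nu(sL_\beta+1-s-L_{s\beta})+(1-\nu)s(L_\beta-1).$$
Put $\chi=\kappa q(1-q)\le v\beta^2/2$. The bracket is at least $e^{-\kappa(1-q)}-\nu\ge\chi/2$.

Clearly $ED_0(Z)=0$ and $1-\nu\le\beta^2(1-s)$. By the error formula for linear interpolation,
$$sL_\beta+1-s-L_{s\beta}=\tfrac12v\beta^2\big((z-b)^2-1\big)L_b\quad\text{for some }b\in[0,\beta].$$
Hence $-C_0v\beta^2\le D_0\le C_0v\beta^2e^{|z|}$ for an absolute constant $C_0$. Define
$$p_j(z)=\min\{\rho/k,\ 4(C_0+1)v\beta e^{|z|}\}.$$

Let $\bar p=\sum_{i\ne j}p_i$. Extra draws of other alternatives lower $E[X_j\mid Z]$ by at most $\kappa\bar p$. Only alternatives in the present case contribute to $\bar p$, and for them $v_i\le\min(s_i,10\rho)$. The sum of these $v_i$ is at most $\min(1-q,10kq)\le20kq(1-q)$. Therefore
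$$\kappa\bar p\le\min\{C\delta\chi e^{|z|},\ \beta^2\rho\}.$$
Set $D_1=D_0+\chi/2-\kappa\bar p$. The bounds above and $v<10\rho$ give
$$ED_1\ge\chi/4,\qquad-\beta p_j/2\le D_1\le(C_0+1)v\beta^2e^{|z|}.$$

We claim that $D_2=\min(D_1,\beta p_j/2)$ has nonnegative mean. For $r=1,2$,
$$E(D_1-D_2)=E\big(D_1-\beta\rho/(2k)\big)^+\le Cv\beta^2(v\beta/\rho)^r.$$
If $q\le3/4$, then $q/\rho\le41$, and $r=1$ bounds this by $C\beta\chi$. If $q>3/4$, then $(1-s)/\rho\le20$. In that case $r=2$ and (15) bound it by
$$C\delta^2\beta^2s^2q(1-q)\big((1-s)/\rho\big)^4\le C\delta^2\chi.$$
Both bounds are below $\chi/4$, which proves the claim.

Conditional on an extra draw of $j$, the variable $\xi=1-D_2(Z)/p_j(Z)$ lies in $[1-\beta/2,1+\beta/2]$ and has mean at most one. The conditional means of $X_j^j$ given the sign of its normal variable are $1\pm(2\Phi(\beta)-1)$, and $2\Phi(\beta)-1\ge\beta/2$. So $\xi\preceq X_j^j$.

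With Strassen's coupling, the extra draw of $j$ adds at least $-D_2$ to $E[X_j\mid Z]$. The difference between the two sides of (14) is then at least $D_1-D_2\ge0$. ∎

**Proposition 2.** *If $\Delta_k\le\delta_k$, then for each $\varepsilon\in(0,1/10)$, w.h.p. $N_1(T)\le(1/2+4\varepsilon)T$.*

*Proof.* Consider the period in which $n_1\ge(1/2+\varepsilon)T$ and $R\ge\varepsilon T$. Stop it if $\mathcal G$ or Proposition 1(ii) fails. Throughout the period, $n_1\ge\sum_{j\ge2}n_j+R+\varepsilon T$. It suffices to show that w.h.p. alternative 1 is sampled at most $\varepsilon T$ times in it. Fix a small $\gamma>0$ and divide the period into three stages.

*Stage 1: $M\le P_2+1$.* By Lemma 4(a) and the block argument, this stage has expected length $o(T)$.

*Stage 2: $P_2+1<M\le\gamma T$.* Here $n_j$, $\lambda_j$, $W_j$, and $1/S_j$ all have order $M$ for $j\ge2$, with constants independent of $\gamma$. Put $b=(M/T)^2$. Apply (8) with $K=\lceil C_1\log(T/M)\rceil$ replications of each inferior alternative, where $C_1$ is large. Then $\lambda_j^2u_j\asymp K$, and (3), (5), and (6) give
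$$V_R-m_1\ge(1-CKb)\sum_jg_j.$$

Let $p$ be the predictive probability that the next $L=\lceil C_2K\rceil$ replications go to alternative 1. By Kolmogorov's inequality, $m_1$ moves by more than $1/M$ during these replications with probability at most $CLb$. This is below $1/4$ for small $\gamma$. Otherwise each $g_j$ stays within a constant factor of its initial value, and each step of the run lowers it by at least $cbg_j$ in conditional mean. Thus
$$V_R-m_1\le\big(1-c(p-\tfrac14)Lb\big)\sum_jg_j.$$
Choosing $C_2$ large, and then $\gamma$ small, gives $p\le1/2$.

Apply the block argument on each range $2^{-r-1}\gamma T<M\le2^{-r}\gamma T$. The expected length of the stage is at most
$$C\sum_{r\ge0}2^{-r}\gamma T\,\big(r+\log(1/\gamma)\big)\le C\gamma T\log(1/\gamma).$$

*Stage 3: $M>\gamma T$.* For large $T$, alternative 1 is never optimal. Otherwise, a subsequence of counterexample states converges as in Lemma 7. Since $W_j/T\to\Delta_j^2y_j(y_j+\tau)/(2\tau)$, the limit $w$ is supported on the minimizers of this expression. Lemma 7 gives $\mathcal Q_1F(w)=F(w)$, contradicting Lemma 8.

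Use Markov's inequality for the first two stages, let $T\to\infty$, and then let $\gamma\to0$. ∎

## V. Limiting Sampling Ratios

### A. The Limiting Path

An *allocation path* is a coordinatewise nondecreasing map $y:[0,1]\to\mathbb R_+^k$ with $\sum_iy_i(u)=u$. Such a map is Lipschitz. For $j\ge2$, define the index
$$I_j(u)=\Delta_j^2\,y_j(u)\,\big(y_j(u)+1-u\big).$$
Also let
$$\Gamma(r)=\min_{j\ge2}\frac{\Delta_j^2}{2(1/r_1+1/r_j)}$$
be the static rate of Glynn and Juneja (2004), and let $\Gamma^*$ be its maximum over the simplex.

**Theorem 1.** *There is a unique allocation path such that*
$$y_1(u)=\min(u,\tfrac12),\qquad y_j'=0\ \text{ a.e. on }\Big\{I_j>\min_{i\ge2}I_i\Big\}\quad(j\ge2).\tag{16}$$
*Its endpoint $r=y(1)$ is given by (1) if and only if*
$$\sum_{j\ge2}(1-\Delta_2/\Delta_j)\le2.\tag{17}$$
*In all cases, $\Gamma(r)\ge\Gamma^*/8$.*

*Proof.* For existence, allocate the second half in small increments to an alternative with the smallest index, and pass to a uniformly convergent subsequence.

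For uniqueness, let $y$ and $\tilde y$ be solutions, and put
$$e=\sum_j(\tilde y_j-y_j)^+=\sum_j(y_j-\tilde y_j)^+.$$
Where $\min_iI_i\ge\min_i\tilde I_i$, every $j$ with $\tilde y_j>y_j$ has $\tilde I_j>\min_i\tilde I_i$, and so $\tilde y'_j=0$. Thus $e'\le0$ a.e. on that set, and by symmetry on its complement. Hence $e=0$.

For $u>1/2$, put $\tau=1-u$. Let $\hat y(u)$ equalize the indices subject to $\sum_{j\ge2}\hat y_j=u-1/2$. Its largest inferior coordinate is $\hat y_2$. If $-\theta$ is the logarithmic derivative of the common index, then
$$\hat y_j'=\frac{\hat y_j\big(1-\theta(\hat y_j+\tau)\big)}{2\hat y_j+\tau},\qquad\sum_{j\ge2}\hat y_j'=1.$$
All these derivatives are nonnegative exactly when $\hat y'_2\ge0$, that is, when $\theta\le1/(\hat y_2+\tau)$. This is equivalent to
$$H(u):=\sum_{j\ge2}\frac{\hat y_j(\hat y_2-\hat y_j)}{(2\hat y_j+\tau)(\hat y_2+\tau)}\le1.$$
Put $b_j=\Delta_2/\Delta_j$. Equality of the indices gives $b_j\hat y_2\le\hat y_j+\tau$ and
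$$1-b_j=\frac{(\hat y_2-\hat y_j)(\hat y_2+\hat y_j+\tau)}{\hat y_2(1+b_j)(\hat y_2+\tau)}\ge\frac{\hat y_2-\hat y_j}{\hat y_2+\tau}.$$
So $H(u)\le\frac12\sum_j(1-b_j)$, with equality at $u=1$. Under (17), $\hat y$ is therefore nondecreasing and equals $y$. Its endpoint is (1).

If (17) fails, then $\hat y_2$ is strictly decreasing near $u=1$. We show that $y_2\ge\hat y_2$, which gives $r_2>\hat y_2(1)$. Suppose $I_j>I_2$ on an interval that starts with equality. There $y_j$ is constant and at most $y_2$, so $I_j/I_2$ is nonincreasing, a contradiction. Thus $I_2$ is always the largest index. If $y_2<\hat y_2$, we would have $y_j<\hat y_j$ for all $j\ge2$, which is impossible.

For the rate, put $H_0=\sum_{j\ge2}\Delta_j^{-2}$. On $[1/2,3/4]$ we have $1/4\le y_j+1-u\le1/2$. Comparing indices at the last point of increase of $y_j$ in this interval gives $\Delta_j^2y_j(3/4)\le2\Delta_i^2r_i$ for all $i\ge2$. Dividing by $\Delta_j^2$ and summing yields $\Delta_i^2r_i\ge1/(8H_0)$. Hence
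$$\frac1{2\Gamma(r)}\le2\Delta_2^{-2}+8H_0.$$
A maximizer $r^*$ has $r_j^*\ge2\Gamma^*/\Delta_j^2$ and $r_1^*\ge2\Gamma^*/\Delta_2^2$. So $1/(2\Gamma^*)\ge H_0+\Delta_2^{-2}$, and the claim follows. ∎

### B. Convergence of the Optimal Policy

**Theorem 2.** *Let $k\ge3$, let the means be distinct, and let $y$ be the path in Theorem 1. If $\mu_1-\mu_k\le\delta_k\sigma$, then for all independent normal priors and every sequence of optimal policies,*
$$\max_i\ \sup_{0\le u\le1}\Big|\frac{N_i(\lfloor uT\rfloor)}T-y_i(u)\Big|\to0\quad\text{in }P_\mu\text{-probability}.$$
*Without the bound on $\mu_1-\mu_k$, the convergence holds on $[0,1/2]$. It then holds on $[0,1]$ along any sequence of budgets for which $N_1(T)/T\to1/2$ in probability.*

*Proof.* Proposition 1(i), with $\varepsilon$ arbitrary, gives convergence on $[0,1/2]$. Under the bound on the means, Proposition 2 then gives $N_1(T)/T\to1/2$. So it suffices to prove the last assertion.

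Take any sequence of sample paths in $\mathcal G$ along which $N_1(\lfloor uT\rfloor)/T\to\min(u,1/2)$. The interpolated paths are uniformly Lipschitz. Let $\tilde y$ be a limit point, and suppose $\tilde I_j(u)>\tilde I_i(u)$ at some $u\in(1/2,1)$. Then $\tilde y_j(u)>0$.

Suppose $j$ were sampled at times $t$ with $t/T\to u$. Lemma 6 would give $W_j\le(1+o(1))W_i$. But $\tilde y_1\ge\tilde y_a+1-u$ for every $a\ge2$, so $W_a/T\to\tilde I_a(u)/(2(1-u))$. This is a contradiction.

Hence $\tilde y_j$ is constant near $u$, and $\tilde y$ satisfies (16). By uniqueness, $\tilde y=y$. ∎

**Remark.** The large deviations ratios satisfy $(r_1^*)^2=\sum_{j\ge2}(r^*_j)^2$, so $r_1^*<1/2$ and they differ from $r$. The KG ratios have $r_1=r_2$ and $r_j\propto1/\Delta_j$ for $j\ge2$ (Ryzhov, 2016). Under (17), KG thus has the same proportions among the inferior alternatives as the optimal policy, but a smaller share for the best.

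If $\Delta_3,\dots,\Delta_k$ all have order $\sqrt k\,\Delta_2$, the KG ratios attain only an $O(k^{-1/2})$ fraction of $\Gamma^*$, while $r$ attains at least $1/8$. Here $\Gamma$ measures the ratios. It is not the error exponent of the adaptive policy.

### C. Large Gaps

**Theorem 3.** *Let $k=3$ and $(\Delta_2,\Delta_3)=(D\sigma,2D\sigma)$. If $D$ is large enough, every sequence of optimal policies satisfies $\liminf_TE_\mu N_1(T)/T>1/2$.*

*Proof.* Otherwise, by Theorem 2, the allocation converges to $y$ along a subsequence. Since $k=3$, we have $I_2=I_3$ on this path.

Consider $u\in\mathcal J=[\frac12+D^{-1},\frac12+D^{-1}+D^{-2}]$. Lemma 7 applies with $y=y(u)$ and $\tau=1-u$. As $D\to\infty$, uniformly on $\mathcal J$,
$$D(y_2,y_3)\to(\tfrac45,\tfrac15),\quad(\alpha_2,\alpha_3)\to(\tfrac85,\tfrac45),\quad\kappa_j-\tfrac12\alpha_j^2\to0,\quad\beta_j\to\infty.$$
Taking action 1 for $L$ steps shows that
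$$F(w)\ge\sum_jw_je^{L(\alpha_j^2/2-\kappa_j)}-\sqrt{w_2w_3}\,e^{-L(\alpha_2-\alpha_3)^2/8}.$$
So $F(w)/(w_2+w_3)\to1$ uniformly. On the other hand, $\mathcal Q_2F\le w_2+e^{-\kappa_3}w_3$, and symmetrically for action 3. Fix $D$ large. Then only action 1 attains $F$ when $|\log(w_2/w_3)|\le1$. Only action 2 attains it at $w=(1,0)$, and only action 3 at $w=(0,1)$.

Put $\Xi=\log(g_2/g_3)$. By Lemma 7 and compactness, there is $B$ such that w.h.p., for $t/T\in\mathcal J$, the policy samples 1 if $|\Xi|\le1$, samples 2 if $\Xi\ge B$, and samples 3 if $\Xi\le-B$.

Stop the process if it leaves $\mathcal G$ or a slowly shrinking neighborhood of $y$, or just before an innovation exceeds $\ell$ in absolute value. This happens with probability $o(1)$. Until then, by (3), the increment of $\Xi$ under action $a$ is
$$\log(X_2^a/X_3^a)+o(1)(1+|Z|),$$
with $Z$ standard normal under $P_\mu$. The leading term is a nondegenerate normal variable. Its mean is $\kappa_3-\beta_2^2/2<0$ for $a=2$ and $\beta_3^2/2-\kappa_2>0$ for $a=3$.

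After enlarging $B$, the drift of $|\Xi|$ is at most $-c$ outside $[-B,B]$ and at most $C$ inside. Initially $|\Xi|=o(T)$, because $I_2=I_3$. Summing the drifts shows that the expected number of steps in $[-B,B]$ is at least $cT$. Each such step leads into $[-1,1]$ with probability at least $c$. Thus alternative 1 receives at least $c'T$ replications in expectation during $\mathcal J$. This contradicts $y_1=1/2$ on $\mathcal J$. ∎

## VI. Examples

Both examples assume $\Delta_k\le\delta_k\sigma$. The values come from the formulas, not from simulation.

*Example 1: Three equally spaced means.* The limiting ratios are as follows.

| Allocation | $r_1$ | $r_2$ | $r_3$ |
|---|---|---|---|
| Optimal policy | 0.500 | 0.333 | 0.167 |
| Large deviations | 0.469 | 0.464 | 0.067 |
| KG | 0.400 | 0.400 | 0.200 |

Just after half of the budget is spent, $y_2/y_3$ is close to the OCBA value $(\Delta_3/\Delta_2)^2=4$. At the horizon it equals $\Delta_3/\Delta_2=2$.

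*Example 2: More equally spaced means.* With $\Delta_j=(j-1)\Delta_2$, condition (17) holds exactly when $k\le5$. For $k=5$ the ratios are $(0.50,0.24,0.12,0.08,0.06)$. For $k\ge6$, the second-best alternative passes its share in (1) before the horizon, and the ratios are determined by (16).

## VII. Conclusion

We have found the limiting allocation path of the Bellman-optimal R&S policy for EOC, a common variance, and gaps that are small relative to the noise. The path depends on the remaining budget, and its endpoint is neither the static optimum nor the one-step-ahead limit. It provides a benchmark for value function approximations that is derived from the control problem itself.

We have not computed the largest admissible $\delta_k$, nor the limit for large gaps, where Theorem 3 shows that a different answer is needed. Unequal variances and the probability of correct selection as the reward also remain open.

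## References

Chen, C.-H., Lin, J., Yücesan, E., and Chick, S. E. (2000). Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems*, 10(3).

Chen, Y. and Ryzhov, I. O. (2019). Complete expected improvement converges to an optimal budget allocation. *Advances in Applied Probability*, 51(1).

Frazier, P. I., Powell, W. B., and Dayanik, S. (2008). A knowledge-gradient policy for sequential information collection. *SIAM Journal on Control and Optimization*, 47(5).

Glynn, P. and Juneja, S. (2004). A large deviations perspective on ordinal optimization. *Proceedings of the Winter Simulation Conference*.

Gupta, S. S. and Miescke, K. J. (1996). Bayesian look ahead one-stage sampling allocations for selection of the best population. *Journal of Statistical Planning and Inference*, 54(2).

Komiyama, J. (2022). Suboptimal performance of the Bayes optimal algorithm in frequentist best arm identification. arXiv:2202.05193.

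Komiyama, J., Ariu, K., Kato, M., and Qin, C. (2021). Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.

Li, Z. and Wan, Y. (2026). Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

Peng, Y., Chong, E. K. P., Chen, C.-H., and Fu, M. C. (2018). Ranking and selection as stochastic control. *IEEE Transactions on Automatic Control*, 63(8). arXiv:1710.02619.

Russo, D. (2020). Simple Bayesian algorithms for best-arm identification. *Operations Research*, 68(6).

Ryzhov, I. O. (2016). On the convergence rates of expected improvement methods. *Operations Research*, 64(6).

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2).

Wu, D. and Zhou, E. (2018). Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv:1811.12183.
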